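# One Cell Against Noise: A Short Proof of Big Bird's Global Privacy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Big Bird manages privacy budgets in the W3C Attribution draft. Its main theorem says that everything the queriers jointly observe is differentially private for each device-epoch, even when data, queries and noise scales are chosen adaptively. The existing proof compares two executions of the whole system and reconciles their filter states. We give a proof that needs no such comparison. A simulator runs everything except the protected device-epoch and subtracts what it already knows from each answer. What remains is standard Laplace noise in one world, and the same noise shifted by at most the budget in the other. The triangle inequality then gives the theorem at full strength. We also reprove the paper's three other headline results. In particular, one event replaces both lower-bound calculations for per-querier budgets and gives optimal constants.

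## 1 Introduction

The Attribution API lets websites measure advertising through noisy sums of reports computed in browsers. Tholoniat et al. [1] designed its budget manager, Big Bird. Their central guarantee [1, Thm. 4.2] is global individual differential privacy (IDP): removing one device's impressions for one epoch changes the log-probability of any observable event by at most that device-epoch's global budget.

The theorem covers a complicated system. Reports span several epochs, four kinds of budget are charged together, caps depend on user actions, and new data reacts to past answers. Its proof should be easy to recheck whenever the draft changes. How much of this system does a proof have to follow?

*Contribution 1:* We show that it suffices to follow one filter in one world. The proof in [1] conditions two executions on a common transcript, shows that their states agree away from the protected record, rewrites the reports of one execution using the filters of the other, and composes per-query bounds. We instead reduce the system to a comparison of $Z$ with $Z+h$, where $Z$ is standard Laplace noise and $\|h\|_1$ is at most the budget. No invariant relating two states is needed, and no composition or filter theorem is invoked. The complete proof is §A.1.

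*Contribution 2:* The case for a global budget rests on two lower bounds for per-querier budgets [1, Thms. 3.1 and 3.2], proved there with binomial generating functions and Hoeffding's inequality. We derive both from the event that every querier's first answer is high. This also shows that one querier's privacy loss can approach the entire joint budget.

The remaining headline result is resilience to budget depletion [1, Thm. 4.1]. We include a short version of its original counting proof.

## 2 Background

We restate the complete model of [1, App. B]. All norms are $\ell_1$ norms, and all maps are measurable.

### 2.1 Reports and Queries

An *impression* consists of a user action, a site and a payload. A *report request* $\rho$ names a device, a finite set $E$ of epochs, a conversion site $c_\rho$, a user action $u_\rho$ and an attribution function $A$. This function maps one impression set per epoch of $E$ to a real vector, and it ignores impressions outside a *relevant* set $F_A$. The sensitivity $\Delta(\rho)$ is the supremum of the change in $A$, in norm, when one argument is replaced by $\emptyset$. A *query* is a finite batch of requests with a common output dimension, together with a noise scale $\lambda>0$.

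### 2.2 Big Bird Accounting

A *filter* is a balance that starts at its capacity and is never overdrawn. We call the state of one device-epoch a *cell*. It contains:

- a set $F$ of impressions, initially empty;
- a global filter of capacity $\epsilon_G$, and a filter of capacity $\epsilon_Q$ for each querier;
- filters called *quotas*, of capacity $\epsilon_C$ for each conversion site and $\epsilon_I$ for each impression site;
- for each user action $u$, an initially empty set $\mathsf{Sites}[u]$, capped at $\kappa$ sites.

Stored conversions never enter a report, so we leave them out of $F$.

**Alg. 1: Operations of one cell.**

```
Admit(u, site):
    if |Sites[u] ∪ {site}| > κ: return false
    add site to Sites[u]; return true

Save(u, i, payload):                                  // no reply
    if Admit(u, i): add (u, i, payload) to F

Read(ρ, λ, querier b):
    if not Admit(u_ρ, c_ρ): return ∅
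    R ← F ∩ F_A;  I ← sites of the impressions in R
    if the global filter, b's filter and c_ρ's quota can each pay π,
       and the quota of each i ∈ I can pay π_i:
        deduct all these amounts; return R
    return ∅
```

The price $\pi$ is that of Cookie Monster [2]:

$$
\lambda\pi=\begin{cases}0&\text{if }R=\emptyset,\\ \|A(R)-A(\emptyset)\|&\text{if }R\neq\emptyset\text{ and }|E|=1,\\ \Delta(\rho)&\text{otherwise.}\end{cases}\tag{1}
$$

The impression-site price is $\pi_i=\pi$ if $|E|=|I|=1$, and $\pi_i=2\Delta(\rho)/\lambda$ otherwise. It matters only for resilience.

## 3 Contribution 1: Global IDP from a Single Cell

### 3.1 System Model

Alg. 2 fixes a *target* cell and a challenge bit $\chi$. The data generator $\mathcal G$ and the queriers are arbitrary, possibly randomized, and are not told $\chi$. The joint view $V^{(\chi)}$ contains every conversion, report identifier and answer shown to any querier.

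**Alg. 2: The privacy game.**

```
for each of e_max epochs:
    G generates the epoch's events from all earlier views
    for each event:
        impression: call Save on its cell, except that
                    the target discards the call if χ = 0
        conversion: draw a report identifier, record its device and action,
                    and show conversion and identifier to its queriers
    for each of t_max rounds, and each querier b:
        b chooses a query, with scale λ, from its own view
        for each request ρ in the query:
            call Read(ρ, λ, b) on the device's cell for each epoch in E
            report ← A(replies)
        show b the sum of the reports plus λZ
```

Each $Z$ is fresh, with independent coordinates of density $\frac12e^{-|z|}$.

### 3.2 Privacy Guarantee

> **Theorem 3.1** (Global IDP [1, Thm. 4.2] – proof in §A.1). For every target cell, generator and collection of queriers, and every event $S$,
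> $$e^{-\epsilon_G}\Pr[V^{(0)}\in S]\le\Pr[V^{(1)}\in S]\le e^{\epsilon_G}\Pr[V^{(0)}\in S].$$

By the Radon–Nikodym theorem, this is equivalent to the formulation in [1]: the two views have densities whose log-ratio is at most $\epsilon_G$ in absolute value.

The proof rests on a feature visible in Alg. 1: a cell never consults another cell. A simulator can therefore run all the other cells itself, including the other epochs of the target's device. Its program is the same in both worlds, so there are no states to reconcile. The target's quotas and caps need no analysis either. In world 0 the target has nothing to reveal, and in world 1 it pays for whatever it reveals.

The reduction also gives a sharper guarantee. Let $\Lambda$ be the standard Laplace distribution function.

> **Corollary 3.2** (Laplace trade-off – proof in §A.2). If $0<\Pr[V^{(0)}\in S]<1$, then
> $$\left|\Lambda^{-1}\big(\Pr[V^{(1)}\in S]\big)-\Lambda^{-1}\big(\Pr[V^{(0)}\in S]\big)\right|\le\epsilon_G.$$

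Thus no test on the whole execution does better than the best test on the single number $\chi\epsilon_G+Z$ at the same false-positive rate.

### 3.3 Resilience Guarantee

As in [1], set $\epsilon_C=(1+r)\epsilon_Q$ and $\epsilon_I=\nu(1+r)\epsilon_Q$ for workload parameters $r$ and $\nu$. Also as in [1], each user action on a device saves impressions in at most one cell.

Fix an execution, and designate any set of reads that pass all checks as the attacker's. At a given cell, suppose these reads take $\epsilon_{\rm adv}$ from the global filter and charge $M$ impression quotas and $N$ conversion quotas. Let $U$ count the user actions that carry the conversions, or saved the impressions, of the attacker's reads. Actions on different devices count separately.

> **Theorem 3.3** (Depletion bounds [1, Thm. 4.1] – proof in §A.3).
>
> (i) $\epsilon_{\rm adv}\le\min(M\epsilon_I,N\epsilon_C)$.
>
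> (ii) $\epsilon_{\rm adv}\le(1+r)\epsilon_Q\,\kappa U$, even if $U$ counts only actions on that cell's device.
>
> (iii) Consider a query with at most $m$ requests per device, each of sensitivity at most $\Delta$. Emptying $k$ global filters just before the query changes its noiseless answer by at most $mk\Delta$. If the attacker's reads alone exhaust $k$ global filters, then $k\le U/\lceil\epsilon_G/(\kappa\epsilon_I)\rceil$.

## 4 Contribution 2: Per-Querier Loss from a Single Event

### 4.1 Multi-Querier Model

The generic model of [1, §3.1] has $K=n+1\ge2$ queriers, each with a filter of capacity $\epsilon>0$. There may also be a shared filter of capacity $\epsilon_{\rm sh}$. In each of at least two rounds, a generator adds records to a database, based on all past answers. One extra record is inserted in a specified round if $\chi=1$.

In each round the queriers then act in order. Each uses only its own past answers to choose a cost $a\ge0$ and an $a$-DP query. It receives the answer if the applicable filters can pay $a$, and $\bot$ otherwise. The *loss* of an event is the absolute log-ratio of its probabilities in the two worlds.

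### 4.2 Both Failure Modes

> **Theorem 4.1** (One querier can approach the joint budget – proof in §B). Over all generators, queriers, and events in the last querier's view, the supremum of the loss is:
>
> (A) $K\epsilon$, if there is no shared filter;
>
> (B) $\epsilon_{\rm sh}$, if $0<\epsilon_{\rm sh}<K\epsilon$, even when the database is static.

We use the two channels discovered in [1], namely the data stream and the shared filter. That paper sends a count or a majority vote through them. We send one bit indicating unanimity, whose likelihood ratio is a product.

Part (A) gives the lower bound $\epsilon+n\epsilon'$ of [1, Thm. 3.1] for every $\epsilon'<\epsilon$. Part (B) gives the same bound, as in [1, Thm. 3.2], whenever $\epsilon+n\epsilon'<\epsilon_{\rm sh}$, and it does not need $n$ to be large. The printed statement of that theorem places no lower bound on the shared capacity. Part (B) shows that $\epsilon_{\rm sh}\ge\epsilon+n\epsilon'$ is necessary.

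## 5 Additional Related Work

**Individual filters.** Privacy filters are due to Rogers et al. [3]. Feldman and Zrnic [4] and Cookie Monster [2] analyze individual filters on a fixed dataset. Ghazi et al. [5] allow interactive data, in a system that attributes each conversion to a single source. Liu et al. [6] recently developed individual filters for target charging, again by showing that two filtered datasets remain neighbors. The only earlier proof we know for the full Big Bird model is that of [1].

**Simulation.** Splitting a mechanism into a simulator and a holder of the secret bit is an established technique; see Cohen et al. [7]. Smith and Thakurta [8] use it to reduce adaptive Gaussian composition to shifted Gaussian noise. Our contribution is to place the split around one stateful cell, which removes the rest of the budget machinery from the analysis. The principle that epochs must not be coupled, which makes this split possible, comes from [1].

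**Laplace noise.** Bounding an adaptive Laplace transcript by one $\ell_1$ distance goes back to Dwork et al. [9]. Dong et al. [10] computed the trade-off curve of a single Laplace measurement. The event that all answers are high is the usual witness that basic composition is tight, as in [11, Thm. 7.1]. Theorem 4.1 makes that event visible to one querier.

## 6 Conclusions

Big Bird's global guarantee follows from three facts: cells do not consult one another, a cell without impressions replies $\emptyset$, and each reply pays for its effect on a report. A revision of the quotas or caps that preserves these facts is covered by the same proof.

## A Global IDP from a Single Cell (§3 Proofs)

### A.1 Global Privacy

**Theorem 3.1.** *The probabilities of any event under $V^{(0)}$ and $V^{(1)}$ are within a factor $e^{\epsilon_G}$ of each other.*

*Proof.* Let a *simulator* run all of Alg. 2 except the target cell and the noise. It issues the calls to the target, but sees neither $\chi$ nor the target's replies.

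For the $s$-th query, let $\mu_s$ be the sum of the reports, and let $\beta_s$ be the same sum with the target's replies replaced by $\emptyset$. The simulator can compute $\beta_s$, because the query fixes which reads are made and no cell consults another. Send it the message

$$Y_s=h_s+Z_s,\qquad h_s:=(\mu_s-\beta_s)/\lambda_s .$$

It recovers the true answer $\mu_s+\lambda_sZ_s$ as $\beta_s+\lambda_sY_s$ and continues. So the view is a function of the simulator's coins and $Y=(Y_s)_s$, and this function is the same in both worlds. Fix the coins.

If $\chi=0$, the target holds no impressions and always replies $\emptyset$. Every $h_s$ is zero, so $Y$ has density

$$p_0(y)=2^{-\dim y}\,e^{-\|y\|}.$$

If $\chi=1$, the earlier messages $y_{<s}$ determine all calls through query $s$, and hence determine $h_s$. Writing $h(y)=(h_s)_s$, the density of $Y$ is

$$p_1(y)=2^{-\dim y}\,e^{-\|y-h(y)\|}.$$

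Each report reads the target at most once, and it contributes to $h_s$ only if the reply is nonempty. In that case the target's global filter has paid $\pi$. By (1), the contribution has norm exactly $\pi$ if $|E|=1$, and at most $\Delta(\rho)/\lambda_s=\pi$ otherwise. The filter pays at most $\epsilon_G$ in total, so for every $y$,

$$\left|\ln\frac{p_1(y)}{p_0(y)}\right|=\Big|\,\|y\|-\|y-h(y)\|\,\Big|\le\|h(y)\|\le\epsilon_G .$$

Integrate $e^{-\epsilon_G}p_0\le p_1\le e^{\epsilon_G}p_0$ over the $y$ that put the view in the event, and average over the coins. ∎

**Remark about dimensions.** Queriers may choose output dimensions adaptively. The densities above are then taken with respect to Lebesgue measure for each sequence of dimensions. The simulator alone determines which $y$ have admissible dimensions, so $p_0$ and $p_1$ have the same domain.

### A.2 Laplace Trade-Off

*Proof of Corollary 3.2.* For $t\in[0,1]$, let $p_t(y)=2^{-\dim y}e^{-\|y-th(y)\|}$, with $h$ the world-1 shift above. This is a probability density because $h_s$ depends only on $y_{<s}$. The triangle inequality gives $|\ln p_t-\ln p_{t'}|\le\epsilon_G|t-t'|$.

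Let $q(t)$ be the probability that the view lies in $S$ when $Y\sim p_t$, averaged over the coins. Integrating over the event and its complement shows that $\ln q$ and $\ln(1-q)$ are $\epsilon_G$-Lipschitz. Now

$$\Lambda^{-1}(q)=\begin{cases}\ln(2q)&\text{if }q\le\frac12,\\ -\ln(2(1-q))&\text{if }q\ge\frac12.\end{cases}$$

This proves the claim if $q(0)$ and $q(1)$ lie on the same side of $\frac12$. Otherwise, choose $t$ with $q(t)=\frac12$ and add the bounds $t\epsilon_G$ and $(1-t)\epsilon_G$. ∎

### A.3 Resilience

*Proof of Theorem 3.3.* (i) A read that takes $\pi>0$ from the global filter also takes $\pi$ from a conversion quota. It has $I\ne\emptyset$, and $\pi_i\ge\pi$ for each $i\in I$ because $\lambda\pi\le\Delta(\rho)$. So it takes at least $\pi$ from an impression quota too. Sum over the attacker's reads, and use that no quota is overdrawn.

(ii) Each charged conversion site lies in the cell's $\mathsf{Sites}[u]$ for a counted action $u$ on that device. Hence $N\le\kappa U$, and (i) gives the bound.

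(iii) Cells outside the $k$ emptied ones have unchanged states and receive the same calls, so their replies are unchanged. Each emptied cell is read at most $m$ times, and each of its replies is either $F\cap F_A$ or $\emptyset$ in both executions. Switching these replies one at a time changes the sum by at most $mk\Delta$.

Finally, suppose the attacker exhausts a cell $z$, reading impressions saved there by $U_z$ actions. Each such action admitted at most $\kappa$ sites, so (i) gives $\epsilon_G\le\kappa U_z\epsilon_I$. Thus $U_z\ge\lceil\epsilon_G/(\kappa\epsilon_I)\rceil$. An action saves in at most one cell, so $\sum_zU_z\le U$, which bounds $k$. ∎

## B Per-Querier Loss from a Single Event (§4 Proofs)

**Theorem 4.1.** *The supremum of the last querier's loss is $B=K\epsilon$ in case (A), and $B=\epsilon_{\rm sh}$ in case (B).*

*Proof.* For the upper bound, fix the coins of the generator and the queriers, and condition on the past answers. Both worlds then make the same query and the same filter decision, on databases differing in at most one record. The log-likelihood ratio of the next answer is bounded in absolute value by its cost, and is zero if the query is rejected. Accepted costs sum to at most $B$.

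For the lower bound, take $a>0$ slightly below $B/K$. Start with an empty database and insert the challenge record in round 1 if $\chi=1$. In that round, every querier asks for the number of records plus $Z/a$, at cost $a$. Let $H$ be the event that all $K$ answers are at least 1. Then

$$\Pr_{\chi=1}[H]=2^{-K},\qquad\Pr_{\chi=0}[H]=2^{-K}e^{-Ka},$$

so $H$ has loss $Ka$. Round 2 reveals $H$ to the last querier. All queries not specified below are constant and cost nothing.

**(A) Through the data.** The generator adds $L$ records if $H$ occurred, and none otherwise. The last querier spends its remaining budget on a count and receives $\chi+L\mathbf 1_H+Z/(\epsilon-a)$. In each world, the probability that this exceeds $L/2$ tends to that of $H$ as $L\to\infty$. The loss of this event therefore tends to $Ka$.

**(B) Through the shared filter.** The generator adds nothing. Put $\delta=(\epsilon_{\rm sh}-Ka)/n>0$, so that the shared filter has exactly $n\delta$ left. Since $\epsilon_{\rm sh}/K<\epsilon$, we have $a+\delta\le\epsilon$ once $a$ is close enough to $\epsilon_{\rm sh}/K$.

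Each of the first $n$ queriers asks a query of cost $\delta$ exactly when its own first answer was at least 1. The last querier then asks a query of cost $\delta$, which is rejected exactly when all $n$ did so. The event that its first answer is at least 1 and its second is $\bot$ is therefore $H$ itself.

In both cases, let $a\uparrow B/K$. ∎
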